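# Every Approximation Ratio Occurs in Agnostic Learning, Unless Circuits Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A β-weak agnostic learner for a class $F$, as defined by Ben-David, Long and Mansour, achieves error $\mathbf{er}_P(F)+\beta$ on every distribution $P$. The best known boosting theorem turns such a learner into one with error $\mathbf{er}_P(F)/(1-2\beta)+\epsilon$. We show that no method, black-box or otherwise, improves this factor for all classes, unless polynomial-size circuits are PAC learnable in polynomial time. For every $\beta\in(0,1/2)$ we construct a class that has a polynomial-time proper β-weak agnostic learner, and for which any polynomial-time learner with a smaller factor, proper or not, would learn circuits.

A classification follows. For every class of polynomial-size circuits, the best constant error attainable in polynomial time when $\mathbf{er}_P(F)\le\eta$ is $\min\{\alpha\eta,1/2\}$, for some $\alpha\in[1,\infty]$. If circuits are learnable then always $\alpha=1$, and otherwise every value of $\alpha$ occurs. In these statements algorithms may use polynomial advice. For rational β we also give a version of the construction without advice, in which the weak learner is improper.

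## 1 Introduction

In the PAC model, a class that can be weakly learned in polynomial time can also be learned to any accuracy in polynomial time [20]. Ben-David, Long and Mansour [3] asked how much of this survives when the labels are arbitrary. They assumed a learner whose error exceeds the least error $\mathbf{er}_P(F)$ in a class $F$ by at most β, and boosted it to error $c_1(\beta)\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon$. Gavinsky [12] made the dependence on $\mathbf{er}_P(F)$ linear, and Feldman [11] saved a further factor of two, obtaining

$$\frac{\mathbf{er}_P(F)}{1-2\beta}+\epsilon .$$

This matches a lower bound of Gavinsky [12] for boosters that receive the weak learner as an oracle. Black-box lower bounds are also known for random classification noise [16] and for Massart noise [10].

Such bounds leave the complexity question open. They exhibit an unhelpful oracle, but do not exclude a better algorithm that reads the code of the weak learner or exploits the structure of $F$. They are even consistent with the possibility that an efficient β-weak agnostic learner for one $\beta<1/2$ implies an efficient one for every $\beta>0$. Hardness results such as the one for half-spaces [6] do not settle the matter, since they rule out the weak learner too. What is needed is a class that is easy on *every* distribution up to a given factor, and hard just below that factor. We know of no such example in the literature on improper learning.

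We construct one for every factor. Given β, our class has an efficient proper β-weak agnostic learner and an efficient algorithm for its consistency problem. Yet any efficient learner for it that improves on the factor $1/(1-2\beta)$, at any constant noise level where the improvement gives error below $1/2$, can be used to PAC learn all polynomial-size circuits. The classes are artificial. They depend on a public string, almost every choice of which works, and we let algorithms take it as advice. Corollary 2 removes the advice, for rational β, at the price of an improper weak learner.

The assumption that circuits are not learnable follows from the existence of one-way functions secure against circuits [13, 15]. It cannot be weakened, because if it fails then every class of polynomial-size circuits can be learned within every factor greater than one. In Section 5 we use this to determine all possible trade-offs between $\mathbf{er}_P(F)$ and the error of efficient learners.

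The construction starts from a hard concept and lets its positive examples reveal its description. Placing an encoded key in the examples is an established way of separating learning models [7, 8]. The closest use of it that we know is by Blanc, Huang, Malkin and Servedio [4], who separate two noise models under a *fixed* distribution by means of list-decodable codes. Our weak learner has to succeed on all distributions, including those that avoid any region set aside for the key.

We therefore associate with each description $s$ a set of density just below $2\beta$. A uniform point lies in this set with probability nearly $2\beta$ and carries no information about $s$. In contrast, $s$ can be list decoded efficiently from *any* sufficiently spread distribution that gives the set probability $2\beta$. Membership is a threshold vote over table entries selected by $s$, a form borrowed from two-source extractors [5, 2]. The main technical step is the decoder.

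## 2 Preliminaries

For a distribution $P$ over $\{0,1\}^n\times\{-1,1\}$, let $\mathbf{er}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. A *class* $F$ specifies for each $n$ a nonempty set of functions from $\{0,1\}^n$ to $\{-1,1\}$, computed by circuits of size polynomial in $n$. We write $\mathbf{er}_P(F)$ for the least error of a member of $F$, and $\mathbf{er}_S$ for errors on a sample $S$.

An algorithm is *efficient* if it is randomized, runs in polynomial time, and uses polynomially many bits of advice depending only on $n$. It is *uniform* if it uses no advice. The polynomials may depend on constants such as β, and guarantees are required for all sufficiently large $n$.

A learner draws examples from $P$ and outputs a circuit $h$. It is *proper* if $h\in F$. It is a *β-weak agnostic learner* if, for every $P$, with probability at least $1/2$,
$$\mathbf{er}_P(h)\le\mathbf{er}_P(F)+\beta .$$
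By *validation* we mean running a learner repeatedly and keeping the hypothesis that does best on fresh examples. This raises any inverse polynomial success probability to $1-2^{-n}$, at an inverse polynomial cost in error.

For $s\in\{0,1\}^\ell$, let $c_s:\{0,1\}^\ell\to\{-1,1\}$ be the function computed by the circuit that $s$ encodes. We fix a standard encoding in which $s$ may be padded with zeros, unused inputs are ignored, and malformed strings denote a constant.

**Definition 1.**

- *A class $F$ is* $(\eta,\rho)$-learnable *if an efficient learner achieves error at most ρ, with probability at least $1/2$, whenever $\mathbf{er}_P(F)\le\eta$. For $\eta\in(0,1/2)$, let $\phi_F(\eta)$ be the infimum of such ρ.*
- Circuits are learnable *if an efficient learner achieves error at most $1/5$, with probability at least $1/2$, whenever the examples are labeled by some $c_s$.*

By Schapire's theorem [20], replacing $1/5$ by any constant in $(0,1/2)$ gives the same notion, which is ordinary PAC learnability. This holds with or without advice.

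**Notation:** Logarithms are to base 2. For $\xi\in\{-1,1\}^q$, let $\chi_J(\xi)=\prod_{j\in J}\xi_j$. A function $Q$ on the cube has the expansion $\sum_J\widehat Q(J)\chi_J$. Its expectation and norms refer to the uniform distribution.

We use four published results.

**(F1)** [11, Theorem 3.5] Suppose that an efficient learner achieves error $1/2-1/\mathrm{poly}(n)$ whenever $\mathbf{er}_P(F)\le\eta$. Then for every $\epsilon>0$ an efficient learner achieves error $\mathbf{er}_P(F)/(2\eta)+\epsilon$ on every $P$. (Random labels are handled by splitting each point in two, as in the proof of Theorem 3.4 there.)

**(F2)** [19, Theorems 9.21 and 9.22] If $Q$ has degree at most $k$, then $\|Q\|_r\le r^{k/2}\|Q\|_2$ for $r\ge2$, and $\|Q\|_2\le3^k\|Q\|_1$.

**(F3)** ([9], in the dual form of [1].) For all $k$ above an absolute constant, all $q$, and every half-space indicator $g:\{-1,1\}^q\to\{0,1\}$, there is a polynomial $Q\ge g$ of degree at most $k$ with $\mathbf EQ\le\mathbf Eg+k^{-1/3}$.

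**(F4)** [14] Given $B\subseteq\mathbb F_q^2$ and an integer $t>\sqrt{\ell|B|}$, one can list in time polynomial in $q$ all polynomials of degree at most $\ell$ whose graphs contain at least $t$ points of $B$.

## 3 Existence of Dense Decodable Sets

Fix $\beta\in(0,1/2)$, and a constant $k_0$ such that (F3) holds for $k\ge k_0$ and $4k_0^{-1/3}<2\beta$. A *level* is an integer $k$ with $k_0\le k\le\log\log n$. Higher levels will give sets of density closer to $2\beta$. For each level define

$$\gamma_k=k^{-1/3},\qquad q=\text{the largest power of two with }q^{2k}\le n,\qquad \ell=\lfloor q^{1/(20k)}\rfloor .$$

We suppress the dependence of $q$ and $\ell$ on $k$. Since $\log q\ge\frac{\log n}{2\log\log n}-1$, both $q$ and $\ell$ eventually exceed every fixed power of $\log n$, uniformly over the levels. On the other hand, $3^k\le\log^2n$. We assume throughout that $n$ is large and use these estimates freely.

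Let $X_k\subseteq\{0,1\}^n$ consist of the strings whose last $n-2\ell$ bits are zero. We write its members as pairs $(z,u)$ with $z,u\in\{0,1\}^\ell$. Identify the first $q^2$ coordinates of $\{-1,1\}^n$ with $\mathbb F_q^2$, and call them *cells*. For $s\in\{0,1\}^\ell$, let $\Gamma_s$ be the graph of the polynomial $a\mapsto\sum_is_ia^{i-1}$ over $\mathbb F_q$. It is a set of $q$ cells.

Let $\theta_k$ be the least integer such that a sum of $q$ independent random signs is at least $\theta_k$ with probability at most $2\beta-3\gamma_k$. Call this probability $d_k$. No value of the sum has probability above $q^{-1/2}$, so

$$2\beta-3\gamma_k-q^{-1/2}\le d_k\le2\beta-3\gamma_k. \tag{1}$$

Finally, let $G:\{0,1\}^n\to\{-1,1\}^n$ be given by a polynomial of degree less than $2n$ over $\mathbb F_{2^n}$, with output bits read as signs. It is described by $2n^2$ bits. If these are random, then the values of $G$ at any $2n$ distinct points are independent and uniform. Our sets are

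$$V_{k,s}=\Big\{x\in X_k:\ \sum_{j\in\Gamma_s}G(x)_j\ge\theta_k\Big\}.$$

Call a distribution μ on $\{0,1\}^n$ *spread* if $\mu(x)\le n^{-2}$ for all $x$. At level $k$, let $\mathcal J$ be the family of nonempty sets of at most $k$ cells, so that $|\mathcal J|\le q^{2k}\le n$. For $J\in\mathcal J$ put

$$b_\mu(J)=\sum_{x\in X_k}\mu(x)\chi_J(G(x)).$$

We say that $G$ is *good* if the following hold at every level.

**(G1)** Every spread μ satisfies $\sum_{J\in\mathcal J}b_\mu(J)^2\le q^{1/10}/k$.

**(G2)** For all $s,z\in\{0,1\}^\ell$, a uniform $u$ satisfies $\Pr_u[(z,u)\in V_{k,s}]\ge2\beta-4\gamma_k$.

**Theorem 1.** *A random $G$ is good with probability at least $1-2^{-n}$.*

*Proof.* Fix a level. We begin with (G1). Let $N$ be a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal J}$ with $|N|\le5^n$. Every vector $b$ satisfies $\|b\|\le2\max_{v\in N}\langle v,b\rangle$. For $v\in N$, the polynomial $p_v=\sum_Jv_J\chi_J$ has degree at most $k$, has $\|p_v\|_2=1$, and is bounded in absolute value by $\sqrt n$.

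Put $r=2\ell+4$ and $R=2r^{k/2}$. By (F2) and Markov's inequality, $\Pr[|p_v|>R]\le2^{-r}$. Hence the probability that $|p_v(G(x))|>R$ at $n$ distinct points of $X_k$ is at most
$$(4^\ell\,2^{-r})^n=16^{-n}.$$
So, except with probability $(5/16)^n$, every $v\in N$ has fewer than $n$ such points. In that case, for every spread μ and every $v\in N$,

$$\langle v,b_\mu\rangle=\sum_{x\in X_k}\mu(x)p_v(G(x))\le R+n\cdot n^{-2}\sqrt n\le R+1 .$$

Since $r\le3\ell$ and $\ell^k\le q^{1/20}$, we get

$$\|b_\mu\|^2\le4(R+1)^2\le36r^k\le36\cdot3^kq^{1/20}\le q^{1/10}/k .$$

For (G2), fix $s$ and $z$, put $M=2^\ell$, and let $Y$ count the $u$ with $(z,u)\in V_{k,s}$. Then $\mathbf EY=d_kM$. The central moment of $Y$ of order $2n$ equals that of a binomial variable. Integrating Hoeffding's bound shows that it is at most $2\,n!\,(M/2)^n\le(nM)^n$. Therefore

$$\Pr\big[|Y-d_kM|\ge M/n\big]\le(n^3/M)^n\le8^{-n}.$$

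There are at most $2^n$ pairs $(s,z)$, and $q^{-1/2}+1/n\le\gamma_k$. By (1), condition (G2) thus fails with probability at most $4^{-n}$. Summing $(5/16)^n+4^{-n}$ over the levels completes the proof. □

**Theorem 2.** *There is a polynomial-time algorithm that takes $G$ and an explicitly listed spread distribution μ, and outputs a list of pairs $(k,s)$. If $G$ is good, the list contains every pair with*
$$\mu(V_{k,s})\ge2\beta-\gamma_k .$$

*Proof.* At each level, the algorithm

- computes $b_\mu(J)$ for all $J\in\mathcal J$, and $I(j)=\sum_{J\ni j}b_\mu(J)^2$ for every cell $j$,
- forms $B=\{j:I(j)\ge q^{-11/10}\}$, and skips the level if $|B|>q^{6/5}$,
- lists all $s$ with $|\Gamma_s\cap B|>q^{17/20}$.

The last step takes polynomial time by (F4), because $\ell|B|\le q^{1/2}q^{6/5}=q^{17/10}$.

Suppose that $G$ is good. By (G1), $\sum_jI(j)\le q^{1/10}$, so no level is skipped. Let $\mu(V_{k,s})\ge2\beta-\gamma_k$, and put $A=|\Gamma_s\cap B|$. We must show that $A>q^{17/20}$.

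By (F3) and (1), there is a polynomial $Q$ of degree at most $k$ in the variables $(\xi_j)_{j\in\Gamma_s}$ with

$$Q(\xi)\ge\mathbf 1\Big[\sum_{j\in\Gamma_s}\xi_j\ge\theta_k\Big],\qquad \mathbf EQ\le2\beta-2\gamma_k .$$

Averaging over permutations of the variables preserves these properties, so we take $Q$ symmetric. Since $Q\ge0$, we have $\|Q\|_1=\mathbf EQ\le1$, and (F2) gives $\|Q\|_2\le3^k$. Now

$$\mu(V_{k,s})\le\sum_{x\in X_k}\mu(x)Q(G(x))\le\mathbf EQ+\sum_{J\in\mathcal J,\ J\subseteq\Gamma_s}\widehat Q(J)b_\mu(J),$$

and consequently

$$\sum_{J\in\mathcal J,\ J\subseteq\Gamma_s}\widehat Q(J)b_\mu(J)\ge\gamma_k. \tag{2}$$

We split this sum according to whether $J$ meets $B$. For the sets that miss $B$,

$$\sum_{J\subseteq\Gamma_s\setminus B}b_\mu(J)^2\le\sum_{j\in\Gamma_s\setminus B}I(j)\le q^{-1/10}.$$

By Cauchy–Schwarz they contribute at most $3^kq^{-1/20}$.

For the sets that meet $B$, symmetry shows that each $j\in\Gamma_s$ satisfies

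$$\sum_{J\ni j}\widehat Q(J)^2=\frac1q\sum_J|J|\,\widehat Q(J)^2\le\frac{k\,9^k}{q}.$$

By Cauchy–Schwarz and (G1), these sets contribute at most

$$\Big(\frac{Ak\,9^k}{q}\cdot\frac{q^{1/10}}k\Big)^{1/2}=3^k\big(Aq^{-9/10}\big)^{1/2}.$$

If $A\le q^{17/20}$, the two contributions total at most $2\cdot3^kq^{-1/40}<\gamma_k$, contradicting (2). □

## 4 The Limit of Agnostic Boosting

We now turn these sets into a class. Each circuit $c_s$ is allowed to show its positive labels only inside $V_{k,s}$.

The reason this works can be seen by looking at the positive examples. Frequent points can be memorized, so suppose that the positive examples are spread. If $V_{k,s}$ holds a $2\beta$ fraction of them, the decoder finds $s$. Otherwise the concept misses a $1-2\beta$ fraction of them, and a constant hypothesis comes within the required factor. To make the class hard, we append random bits to the examples of $c_s$. Almost a $2\beta$ fraction of the positive examples then fall in $V_{k,s}$, although the appended bits say nothing about $s$.

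**Theorem 3.** *For every $\beta\in(0,1/2)$ there is a class $F$ with the following properties.*

*(a) An efficient proper learner achieves, for every $P$, with probability at least $1/2$,*
$$\mathbf{er}_P(h)\le\min\Big\{\mathbf{er}_P(F)+\beta,\ \ \frac{\mathbf{er}_P(F)}{1-2\beta}+O(1/n)\Big\}.$$

*(b) An efficient algorithm finds a member of $F$ consistent with a given sample, or reports that there is none.*

*(c) If $F$ is $(\eta,\rho)$-learnable for some constants $\eta\in(0,1/2)$ and*
$$\rho<\min\Big\{\frac{\eta}{1-2\beta},\ \frac12\Big\},$$
*then circuits are learnable.*

*Proof.* For each large $n$, fix a good $G$. The advice consists of $G$ and the integers $\theta_k$. Define

$$f_{k,s}(x)=\begin{cases}1&\text{if }x=(z,u)\in V_{k,s}\text{ and }c_s(z)=1,\\-1&\text{otherwise.}\end{cases}$$

A *table* is a function that is constant outside a set of at most $n^3$ points. The class $F$ consists of all tables and all the functions $f_{k,s}$. For small $n$ it consists of the tables alone.

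A table of least error on a sample is easy to find. For each of the two constants, change its value at the at most $n^3$ points where doing so removes the most errors, and keep the better result.

*Part (a).* Given a sample $S$, let $H$ be the set of points whose empirical mass exceeds $n^{-3}$. Thus $|H|\le n^3$. Let $w_+$ and $w_-$ be the empirical masses of the positive and the negative examples outside $H$.

If $w_+\ge1/n$, the normalized distribution μ of the positive examples outside $H$ is spread, and the learner runs Theorem 2 on it. Otherwise it uses the empty list. It returns the hypothesis $h$ of least empirical error among the listed functions $f_{k,s}$ and the best table.

Put $\gamma=(\log\log n)^{-1/3}$, so that $\gamma\le\gamma_k<2\beta$ at every level. We claim that

$$\mathbf{er}_S(h)\le\mathbf{er}_S(F)+\beta-\frac\gamma2+\frac1n \tag{3}$$

and

$$\mathbf{er}_S(h)\le\frac{\mathbf{er}_S(F)+1/n}{1-2\beta}. \tag{4}$$

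Let $f\in F$ minimize $\mathbf{er}_S$. If $f$ is a table or is listed, then $\mathbf{er}_S(h)=\mathbf{er}_S(F)$ and both claims hold. So suppose that $f=f_{k,s}$ is not listed. Then either $w_+<1/n$ or $\mu(V_{k,s})<2\beta-\gamma$. In both cases, the positive examples in $V_{k,s}\setminus H$ have mass at most $(2\beta-\gamma)w_++1/n$. The function $f$ errs on all other positive examples outside $H$. Writing $w_H$ for the mass of its errors in $H$, we have

$$\mathbf{er}_S(F)\ge w_H+(1-2\beta+\gamma)w_+-1/n. \tag{5}$$

Consider the table that copies $f$ on $H$ and equals the better constant elsewhere. Its error is $w_H+\min\{w_+,w_-\}$. This is at most $w_H+w_+$, so (5) gives (4). The minimum is also at most $1/2$, and hence

$$\min\{w_+,w_-\}\le(1-2\beta+\gamma)w_++(2\beta-\gamma)\cdot\tfrac12 .$$

Together with (5), this gives (3).

The class has $2^{O(n^4)}$ members. With $O(n^6)$ examples, all their empirical errors are within $1/n$ of their true errors with probability at least $1/2$. Since $3/n\le\gamma/2$, part (a) follows.

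*Part (b).* Reject a sample that gives some point both labels. Otherwise, if there are fewer than $n^2$ distinct positive points, a table is consistent. If there are at least $n^2$, the uniform distribution μ on them is spread. Any consistent $f_{k,s}$ has $\mu(V_{k,s})=1$, so it suffices to check the list from Theorem 2 and the best table.

*Part (c).* Let $L$ be the assumed learner. Choose a dyadic rational λ with

$$2\rho<\lambda<\min\{2\eta/(1-2\beta),\,1\}.$$

Then choose constants $k\ge k_0$ and $\tau\in(0,1/2)$ such that

$$\lambda\Big(\frac12+\tau\Big)(1-2\beta+4\gamma_k)\le\eta,\qquad\frac\rho\lambda\le\frac12-\tau. \tag{6}$$

We are given examples $(z,c_s(z))$, where $s\in\{0,1\}^m$ is unknown and $z$ has an arbitrary distribution $D$. Let $q$ be the least power of two that is at least $m^{20k}$, and put $n=q^{2k}$. Then $n$ is polynomial in $m$. For large $m$, the number $k$ is a level and its parameter $\ell$ is at least $m$. After padding, we may assume that $s,z\in\{0,1\}^\ell$.

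Run $L$ on the following distribution $P$, which we can sample without knowing $s$.

- With probability λ, draw $(z,c_s(z))$ and a uniform $u\in\{0,1\}^\ell$, and return $((z,u),c_s(z))$.
- Otherwise, return $(1^n,-1)$.

If $\Pr_D[c_s(z)=1]>1/2+\tau$, the constant $1$ already has error below $1/2-\tau$ on $D$. Suppose that this is not so. Since $1^n\notin X_k$, the function $f_{k,s}$ errs under $P$ only when $c_s(z)=1$ and $(z,u)\notin V_{k,s}$. By (G2) and (6), $\mathbf{er}_P(F)\le\eta$. So, with probability at least $1/2$, the output $h$ of $L$ satisfies

$$\Pr_{z\sim D,\,u}[h(z,u)\ne c_s(z)]\le\rho/\lambda\le1/2-\tau .$$

By Markov's inequality, for at least a τ fraction of the strings $u$, the function $h(\cdot,u)$ has error at most $1/2-\tau/2$ on $D$. Pick $u$ at random and apply validation, including the constant $1$ among the candidates. In either case this gives error at most $1/2-\tau/4$ with high probability. Since τ is a constant and $D$ and $s$ were arbitrary, circuits are learnable by [20]. □

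**Corollary 1.** *Suppose that circuits are not learnable. For every $\beta\in(0,1/2)$ there is a class with an efficient proper β-weak agnostic learner, but with no efficient β′-weak agnostic learner, proper or not, for any $\beta'<\beta$.*

*Proof.* Apply Theorem 3(c) with $\eta=1/2-\beta$ and $\rho=\eta+\beta'$. □

The advice can be moved into the examples.

**Corollary 2.** *For every rational $\beta\in(0,1/2)$ there is a class $F'$ with a uniform, possibly improper, β-weak agnostic learner, such that the following holds. If a uniform algorithm $(\eta,\rho)$-learns $F'$, with η and ρ as in Theorem 3(c), then a uniform algorithm learns circuits.*

*Proof.* The numbers $\theta_k$ can now be computed in polynomial time, and so can a representation of $\mathbb F_{2^n}$ [21]. Take as instances the pairs $(G,x)$, and call $G$ the *tag*. For each good $G$ and each $f$ in the class built from $G$, put in $F'$ the function that equals $f(x)$ on tag $G$ and $-1$ on all other tags. At lengths not of the form $2n^2+n$, include only the constant $-1$.

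For each tag in the sample, the learner runs the procedure of part (a) on the examples with that tag, and extends the result by $-1$. This takes polynomial time whether or not the tag is good. It returns the best of these hypotheses and the constant $-1$.

Let $f\in F'$ have least empirical error. If its tag is absent from the sample, the constant $-1$ does as well as $f$. Otherwise, (3) applies on the examples with that tag, and the corresponding hypothesis agrees with $f$ on all other examples. Thus (3) holds for $F'$ on the whole sample. There are only $2^{O(n^4)}$ functions over all tags, good or not, so we conclude as in part (a).

In the reduction of part (c), draw $G$ at random and attach it to every example. By Theorem 1, this adds at most $2^{-n}$ to the failure probability of each run. □

## 5 The Possible Error Bounds

As an application, we determine which functions can be $\phi_F$. Clearly $\phi_F$ is nondecreasing, and choosing between the two constants shows that $\phi_F\le1/2$. Also $\phi_F(\eta)\ge\eta$, as is seen from a single point whose label is flipped with probability η. Boosting, combined with a dilution argument, leaves only one free parameter.

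**Theorem 4.** *For every class $F$ there is a number $\alpha(F)\in[1,\infty]$ such that, for all $\eta\in(0,1/2)$,*
$$\phi_F(\eta)=\min\{\alpha(F)\,\eta,\ 1/2\}.$$

*Proof.* If $\phi_F$ is identically $1/2$, take $\alpha=\infty$. Otherwise let $\eta^*=\sup\{\eta:\phi_F(\eta)<1/2\}$ and $\alpha=1/(2\eta^*)$. Applying (F1) at noise levels that tend to $\eta^*$ from below gives $\phi_F(\eta)\le\alpha\eta$.

Conversely, suppose that $F$ is $(\eta,\rho)$-learnable with $\rho<\min\{\alpha\eta,1/2\}$. Choose a dyadic λ with $2\rho<\lambda<\min\{2\alpha\eta,1\}$, and put $\eta'=\eta/\lambda$. Then $\eta'>\eta^*$. Also $\eta'<1/2$, because $\rho\ge\eta$.

Let $f\in F$ satisfy $\mathbf{er}_P(f)\le\eta'$. Mix $P$, with weight λ, and the single example $(0^n,f(0^n))$, with weight $1-\lambda$. On this mixture $f$ has error at most η, and a hypothesis of error at most ρ has error at most $\rho/\lambda<1/2$ on $P$. Trying both values of $f(0^n)$ and validating shows that $\phi_F(\eta')<1/2$. This contradicts the definition of $\eta^*$. □

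**Theorem 5.** *If circuits are learnable, then $\alpha(F)=1$ for every class $F$. If they are not, then every $\alpha\in[1,\infty]$ equals $\alpha(F)$ for some class $F$.*

*Proof.* Suppose first that circuits are not learnable. The class of constants has $\alpha=1$. The class of all $c_s$ has $\alpha=\infty$, by [20]. For $1<\alpha<\infty$, apply parts (a) and (c) of Theorem 3 with $\beta=(1-1/\alpha)/2$.

The other direction combines two known devices: Maurer's repetition protocol [18], and Yao's hybrid argument [23] as used for learning in [22, 17]. Suppose that circuits are learnable. Fix $\eta<1/2$, and let $f\in F$ satisfy $\mathbf{er}_P(f)\le\eta$.

Put $t=2n+1$. From $t$ examples $(x_i,y_i)$ and a random sign σ, form the instance
$$Z=(x_i,v_i)_{i\le t},\qquad v_i=\sigma y_i,$$
with label σ. The majority of the signs $f(x_i)v_i$ is computed from $Z$ by a polynomial-size circuit, and it equals σ except with probability $2^{-\Omega(n)}$. So a polynomial number of such examples are all labeled by this circuit, except with probability $o(1)$. With probability $1/2-o(1)$, the circuit learner therefore returns a hypothesis $g$ with $\Pr[g(Z)=\sigma]\ge3/4$.

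Let $p_i$ be the probability that $g(Z)=\sigma$ when $y_{i+1},\dots,y_t$ are replaced by independent random signs. Then $p_0=1/2$ and $p_t\ge3/4$.

To predict the label of a point $x$, choose $i\in\{1,\dots,t\}$ uniformly, and random signs $y'$ and σ. Build $Z$ from true examples in the positions before $i$, the pair $(x,y')$ in position $i$, and randomly relabeled examples in the positions after $i$. Predict $y'$ if $g(Z)=\sigma$, and $-y'$ otherwise.

Given $i$, the event $g(Z)=\sigma$ has probability $p_i$ when $y'$ is the true label, and probability $2p_{i-1}-p_i$ when it is not. The prediction is thus correct with probability $1/2+p_i-p_{i-1}$. Averaging over $i$, its error is at most $1/2-1/(4t)$. Fixing its random choices, Markov's inequality and validation give a circuit of error at most $1/2-1/(16t)$.

By (F1), $\alpha(F)\le1/(2\eta)$. As $\eta<1/2$ was arbitrary, $\alpha(F)=1$. □

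We leave open whether some natural class has $1<\alpha(F)<\infty$.
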